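# Transformers Stay Stable on Every Text: A Uniform Signal Propagation Theorem for Deep Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal propagation theory describes a random transformer on an input chosen before the weights are drawn. A language model is drawn once and can then meet any of $V^L$ texts. We prove that a single draw of the weights obeys the forward and backward moment formulae on all of these texts simultaneously. The theorem covers Pre-LN and Post-LN encoders and decoders with $N$ blocks, residual scaling $N^{-1/2}$ and small attention logits. A width of $(e^{\sqrt{\log N}}\log VL)^{O(1)}$ suffices, so depth and context length may both exceed every power of the width. In particular, no text causes variance explosion, rank collapse, or vanishing or exploding average gradient variance at initialization, even if it is chosen after inspecting the weights. Some restriction on the logits is necessary: at logit scale $C\log N/\sqrt{\log V}$, a short text breaks the Pre-LN formulae however wide the model is.

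## 1 Introduction

Kedia et al. (2024) derived formulae for the variances and token correlations of activations and gradients in a transformer. They used them to design DeepScaleLM (DSLM), and trained models much deeper than they are wide. Their aim was a theory that remains valid on real text, where tokens are neither independent nor uniformly distributed.

The strongest form of this aim makes no assumption on the text at all. **Once the weights are drawn, do the formulae hold for every text?** This includes texts generated by the model, selected by their loss, or found by an adversary.

Two elementary approaches fall short. A union bound over texts needs width $d\gtrsim L\log V$. Bounding the worst case block by block loses a factor $1+C/\sqrt N$ each time, because a text that depends on the weights might prevent different blocks from cancelling. Neither approach reaches deep, narrow models with long contexts.

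We prove that the answer is yes in the regime of nearly uniform attention, for which the simplified formulae of Kedia et al. were derived (Theorem 1). This gives a guarantee for DSLM scaling on every text (Corollary 2). We also show that the answer becomes no for larger query and key weights (Theorem 3).

**Table 1.** Width required to treat all texts at once.

| Approach | Dependence on context length $L$ | Dependence on depth $N$ |
|---|---|---|
| Union bound over texts | at least linear | – |
| Worst case block by block | polylogarithmic | $e^{C\sqrt N}$ |
| **Theorem 1** | **polylogarithmic** | $e^{C\sqrt{\log N}}=N^{o(1)}$ |

## 2 Moments of Transformer Models on Every Text

### 2.1 Transformer Components

A text is $x\in[V]^L$, and a token is a pair $t=(x,j)$ with $j\le L$. Vectors are divided by $\sqrt d$, so a squared norm is a variance per coordinate. The input is
$$X_0(x,j)=\mathrm{tok}(x_j)+\mathrm{pos}(j),$$
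where all embedding entries are independent $\mathcal N(0,1/2d)$.

There are $N\ge2$ blocks, each an FFN or an attention block. With $u_n=X_n/|X_n|$,
$$X_{n+1}(t)=X_n(t)+\beta_n|X_n(t)|^{\iota}\,W_nF_n(t),\qquad 0\le\beta_n\le\beta:=\sqrt{k/N}.\tag{1}$$
Here $\iota=0$ for Pre-LN and $\iota=1$ for Post-LN. The matrix $W_n\in\mathbb R^{d\times D}$ has $\mathcal N(0,1/d)$ entries. All other matrices have $\mathcal N(0,1)$ entries, and all are independent.

**FFN block.** Here $d\le D\le4d$ and $F_n=D^{-1/2}\phi(A_nu_n)$. We assume that $\phi',\phi'',\phi'''$ are bounded and continuous, as for GeLU.

**Attention block.** Here $D=d$ and there are $H$ heads. Let $P_{jl}=1/L$ for an encoder and $P_{jl}=\mathbf 1[l\le j]/j$ for a decoder. Each head has its own $Q,K\in\mathbb R^{(d/H)\times d}$, with logits and weights
$$s(y,z)=\sigma\,\frac{\langle Qy,Kz\rangle}{\sqrt{d/H}},\qquad \alpha_{jl}\propto P_{jl}\,e^{s(u_n(x,j),\,u_n(x,l))}.$$
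The vector $F_n(x,j)$ stacks $d^{-1/2}A_n^h\sum_l\alpha^h_{jl}u_n(x,l)$ over the heads $h$, where $A^h_n$ are the row blocks of $A_n$.

DSLM multiplies the skip connection by $\lambda=1-O(1/N)$ and the block by $O(N^{-1/2})$. This is a case of (1). For Pre-LN the hidden state is $\lambda^nX_n$, and for Post-LN it is $u_n$. Weight variances are absorbed into $\beta_n$ and $\phi$. All results are stated for $X_n$.

### 2.2 Moments of Transformer Blocks

For standard Gaussians $Z,Z'$ with correlation $r$, let $\kappa(r)=\mathbb E\phi(Z)\phi(Z')$ and $\dot\kappa(r)=\mathbb E\phi'(Z)\phi'(Z')$.

The predicted covariance of $t=(x,j)$ and $t'=(x',j')$ starts at
$$\Sigma_0(t,t')=\tfrac12\mathbf 1[x_j=x'_{j'}]+\tfrac12\mathbf 1[j=j'].$$
Write $q_n(t)=\Sigma_n(t,t)$ and $r_n(t,t')=\Sigma_n(t,t')/\sqrt{q_n(t)q_n(t')}$. Then
$$\Sigma_{n+1}(t,t')=\Sigma_n(t,t')+\beta_n^2\,(q_n(t)q_n(t'))^{\iota/2}f_n(t,t').\tag{2}$$

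For a single text, let $\Gamma_N$ be the $L\times L$ covariance of the gradient entering the top of the model, and let $\mathsf q_n=\operatorname{diag}(q_n(x,j))_j$. The predicted gradient covariance is
$$\Gamma_n=\Gamma_{n+1}+\beta_n^2\,\mathsf q_n^{-1/2}\,b_n\big(\mathsf q_n^{\iota/2}\Gamma_{n+1}\mathsf q_n^{\iota/2}\big)\,\mathsf q_n^{-1/2}.\tag{3}$$

**Table 2.** The block maps in (2) and (3).

| Block | Forward $f_n(t,t')$ | Backward $b_n(\Gamma)$ |
|---|---|---|
| FFN | $\kappa(r_n(t,t'))$ | $\dot\kappa(r_n)\odot\Gamma$ |
| Attention | $\sum_{l,l'}P_{jl}P_{j'l'}\,r_n((x,l),(x',l'))$ | $P^\top\Gamma P$ |

These are matrix versions of the block formulae of Kedia et al., without dropout. For example, take an encoder whose token correlations all equal $r$. Its attention output has variance $r+(1-r)/L$, which tends to their value $r$.

### 2.3 Moments of the Entire Model

Let $J_{ji}=\partial X_N(x,j)/\partial X_n(x,i)$. Backpropagate random vectors $g_j$ with $\mathbb E g_jg_{j'}^\top=\Gamma_N(j,j')I/d$, keeping the weights and the text fixed. The gradient at block $n$ then has covariance
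$$\widehat\Gamma_n(i,i')=\frac1d\sum_{j,j'}\Gamma_N(j,j')\operatorname{tr}(J_{ji}J_{j'i'}^\top).\tag{4}$$

Put $m_i=1$ for an encoder and $m_i=(L/i)^{1/4}$ for a decoder. In both cases $L^{-1}\sum_im_i^2\le2$.

**Theorem 1.** *There is $C=C(k,H,\phi)$ with the following property. For $p\in(0,1)$, let*
$$\Lambda=p^{-1}e^{\sqrt{\log N}}\log(8NdVL),\qquad\varepsilon=\Lambda^C\big(d^{-1/2}+\sigma\big),$$
*and suppose that $\varepsilon\le1$.*

1. *(Forward.) With probability at least $1-p$, for all $n\le N$ and all tokens $t,t'$ of all texts,*
$$|\langle X_n(t),X_n(t')\rangle-\Sigma_n(t,t')|\le\varepsilon.$$
2. *(Backward.) For each $n\le N$, the following holds with probability at least $1-p$. For all texts, all positive semidefinite $\Gamma_N$ with diagonal at most $1$, and all $i,i'$,*
$$|\widehat\Gamma_n(i,i')-\Gamma_n(i,i')|\le\varepsilon\,m_im_{i'}.$$

The $\mu$P attention scaling of Yang et al. (2021) has $\sigma=\sqrt{H/d}$, and zero query initialization has $\sigma=0$. In either case, the error tends to zero for depths up to $e^{c\log^2d}$ and for contexts and vocabularies up to $e^{d^c}$.

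### 2.4 Outline of the Proof

We track the Gaussian width of the set of all hidden states of all texts, and show that it grows by at most $e^{C\sqrt{\log N}}$. The difficulty is that the worst text depends on every weight, while each block acts on states produced by earlier blocks. Three devices handle this.

- **Smoothing.** We add a random linear function of the state inside the maximum over texts. A token-wise block then costs order $\beta^2$ instead of $\beta$.
- **Forecasting.** Attention is not token-wise, so smoothing does not absorb it. We include its future contributions in advance, evaluated at dyadically spaced earlier blocks. This loses $\log N$, but only on terms with small coefficients.
- **Localization.** The Jacobian of a block is not uniformly Lipschitz in the state. We show that, with overwhelming probability, no neuron is unusually large at the maximizing text.

## 3 Applications

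### 3.1 DeepScaleLM Scaling Is Stable on Every Text

**Corollary 2.** *There are $c,C'>0$, depending only on $k,H,\phi$, such that if $\varepsilon\le c$, the following hold for every text on the events of Theorem 1.*

- *Every token has variance $\tfrac12\le|X_n(t)|^2\le C'$.*
- *Tokens at distinct positions have correlation at most $1-c$.*
- *If $\Gamma_N$ has unit diagonal, then $\tfrac12\le L^{-1}\sum_i\widehat\Gamma_n(i,i)\le C'$.*

The last statement allows arbitrary correlations between the output gradients of different tokens. It does not require forward and backward correlations to be approximately equal.

### 3.2 Large QK Values Admit a Bad Text

Giorlandino and Goldt (2025) locate the condensation of attention on a typical input at logit scale of order $\sqrt{\log L}$. A chosen text can condense attention at a much smaller scale.

**Theorem 3.** *Take a Pre-LN model whose attention blocks satisfy $\sum\beta_n^2\ge k_0>0$, and let $L=HN+1$. There are $c,C>0$, depending on $k,k_0,H,\phi$, with the following property. If*
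$$\log V\ge C\log N,\qquad d\ge C\log V,\qquad\sigma\ge C\log N/\sqrt{\log V},$$
*then with probability at least $0.9$ the last token $t$ of some text satisfies $|X_N(t)|^2\ge\Sigma_N(t,t)+c$.*

Increasing the width does not remove this error. It occurs at the DSLM value $\sigma=1$ once $\log V$ exceeds a constant times $\log^2N$. It can occur even when $\sigma\to0$.

## 4 Related Works

**Signal Propagation.** Recursions like (2) and (3) appear in Schoenholz et al. (2017). For transformers they were developed by Noci et al. (2022), Kedia et al. (2024), Giorlandino and Goldt (2025) and Alekseev (2026). We do not claim the recursions as new. Rigorous large-width and large-depth limits include Hron et al. (2020), Hayou and Yang (2023), Chizat (2025), Fedorov et al. (2026) and Agazzi et al. (2026). These concern inputs that do not depend on the weights.

**Uniformity over Inputs.** Giryes et al. (2016) track Gaussian width through random feedforward layers. Buchanan et al. (2021) prove uniform kernel concentration for feedforward networks on manifolds, at width polynomial in depth. Edelman et al. (2022) use the averaging structure of attention to obtain capacity bounds logarithmic in context length, with constants exponential in depth. In the other direction, Hsu and Lai (2026) steer a random attention layer using unconstrained continuous prompts.

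**Maxima of Martingales.** General contraction inequalities for adapted processes can lose logarithmic factors (Rakhlin et al., 2015; Block et al., 2021). Here such losses would be exponentiated through depth. Our potential borrows Gaussian smoothing and random playout from online learning (Abernethy et al., 2014; Rakhlin et al., 2012), and dyadic freezing from Young (1936). Localization uses the Maurey–Pisier rotation argument (Pisier, 1986).

## 5 Conclusion

With small attention logits, the moment formulae describe one deep, narrow transformer on all texts at once. No data distribution is needed. Two questions remain open: whether the factor $e^{C\sqrt{\log N}}$ can be removed, and where the threshold in $\sigma$ lies between Theorems 1 and 3.

## A Joint Propagation of Signals and Tangents

Constants $c,C$ depend only on $k,H,\phi$ and may change between lines. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry.

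We use a parameter $R$ satisfying
$$R\ge\Lambda^{C_1},\qquad d^{-1/2}+\sigma\le R^{-12},\tag{5}$$
where $C_1$ is a large constant chosen last.

A quantity is *negligible* if it is at most $C(NdL)^Ce^{-cR}$, and hence at most $(NdL)^{-10}$. The random increments below are bounded by polynomials in $N,d,L$ and norms of Gaussian matrices. By Cauchy–Schwarz, an event of negligible probability therefore contributes negligibly to their expectations.

### A.1 Gaussian Tools

For a finite set of vectors $\mathcal X$, its Gaussian width is $w(\mathcal X)=\mathbb E\max_{z\in\mathcal X}|\langle g,z\rangle|$, with $g$ standard Gaussian. For a family of matrices, $w$ is the width of the set of all their columns. Every $z\in\mathcal X$ satisfies $|z|\le2w(\mathcal X)$.

We use four facts. See Chatterjee (2005) for the first and Vershynin (2018) for the next two.

**(G1) Comparison.** Let $\xi,\xi'$ be centered Gaussian fields on a finite set, with $\mathbb E(\xi_t-\xi_{t'})^2\le\mathbb E(\xi'_t-\xi'_{t'})^2$. Then $\mathbb E\max(y+\xi)\le\mathbb E\max(y+\xi')$ for every deterministic $y$.

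**(G2) Concentration.** A $1$-Lipschitz function of a standard Gaussian exceeds its mean by $z$ with probability at most $e^{-z^2/2}$. A standard $D\times d$ Gaussian matrix has $\mathbb E\|A\|\le\sqrt D+\sqrt d$.

**(G3) Chevet's inequality.** For such a matrix, $\mathbb E\max_{y\in\mathcal X,z\in\mathcal X'}|\langle y,Az\rangle|\le Cw(\mathcal X)w(\mathcal X')$.

**(G4) Rotation.** Let $g,v$ be independent standard Gaussians, let $g_s=g\cos s+v\sin s$, and let $f$ be $1$-Lipschitz. Then
$$\mathbb P\big(f(g_s)-f(g)>|s|z\big)\le e^{-z^2/2}.$$
Indeed, $f(g_s)-f(g)=\int_0^s\langle\nabla f(g_\theta),g_\theta'\rangle\,d\theta$, and $g'_\theta$ is a standard Gaussian independent of $g_\theta$. Jensen's inequality bounds the moment generating function at $\lambda$ by $e^{\lambda^2s^2/2}$.

### A.2 Rescaled Tangents

We obtain (4) from forward derivatives. To put all positions on one scale, define
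$$h_{ij}=\mathbf 1[i=j]+\begin{cases}1/L&\text{(encoder)},\\ j^{-3/4}i^{-1/4}&\text{(decoder)}.\end{cases}$$
Since $\sum_{l\le j}l^{-3/4}\le4j^{1/4}$,
$$\sum_lP_{jl}h_{il}\le5h_{ij},\qquad\sum_jh_{ij}\le5m_i,\qquad1/L\le h_{ij}\le2.\tag{6}$$

Fix a starting block $n_0$ and an orthonormal basis $(\zeta_o)_{o\le d}$. Enlarge the index to $t=(x,j,i,o)$, and put
$$\delta_n(t)=\frac1{Rh_{ij}}\frac{\partial X_n(x,j)}{\partial X_{n_0}(x,i)}\zeta_o,\qquad S_n(t)=(X_n(t),\delta_n(t))\in\mathbb R^{d\times2}.$$
When only the forward pass is needed, we take $\delta\equiv0$ instead.

Differentiating (1) gives
$$S_{n+1}=S_n+\beta_nW_nF_nB^{\rm out}(S_n),\qquad U_n:=(u_n,\dot u_n)=S_nB^{\rm in}(S_n),\tag{7}$$
where $F_n$ now has two columns and
$$B^{\rm in}=\begin{pmatrix}|X|^{-1}&-\langle X,\delta\rangle|X|^{-3}\\0&|X|^{-1}\end{pmatrix},\qquad B^{\rm out}=\begin{pmatrix}|X|^\iota&\iota\langle X,\delta\rangle|X|^{-1}\\0&|X|^\iota\end{pmatrix}.$$

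Let
$$\Phi_n=D^{-1/2}\big(\phi(A_nu_n),\ \phi'(A_nu_n)\odot A_n\dot u_n\big),$$
with $\phi$ replaced by the identity in attention blocks. For an FFN block, $F_n=\Phi_n$.

For attention, write $\rho_{jl}=h_{il}/h_{ij}$. Before multiplication by $d^{-1/2}A_n^h$, the two columns produced by a head are $O_j=\sum_l\alpha_{jl}u_l$ and
$$\sum_l\alpha_{jl}\Big[\rho_{jl}\dot u_l+\big(s(\dot u_j,u_l)+\rho_{jl}s(u_j,\dot u_l)\big)(u_l-O_j)\Big].\tag{8}$$

Let $\mathcal P$ average the first column with weights $P_{jl}$ and the second with weights $P_{jl}\rho_{jl}$. Its row sums are at most $5$, and **it is the same in every attention block**.

Write the head's output as $\mathcal PU+e_n^h(U)$, and let $e_n$ collect the corrections $e_n^h$. Then
$$F_n=\mathcal P\Phi_n+E_n,$$
where $E_n$ stacks the matrices $d^{-1/2}A_n^he_n^h(U_n)$. We give FFN blocks unused matrices $Q,K$, so that $e_n$ is always defined, and set $E_n=0$ for them.

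### A.3 The Ideal Recursion

Let $G_n(t,t')=S_n(t)^\top S_n(t')$. At $\sigma=0$, the matrix
$$\mathcal M_n(G)(t,t')=B^{\rm out}(t)^\top\,\mathbb E[F_n(t)^\top F_n(t')]\,B^{\rm out}(t')$$
depends on the state only through $G$. Define
$$\bar G_{n+1}=\bar G_n+\beta_n^2\mathcal M_n(\bar G_n),\qquad\bar G_{n_0}(t,t')=\operatorname{diag}\big(\Sigma_{n_0}(t,t'),\langle\delta_{n_0}(t),\delta_{n_0}(t')\rangle\big).$$
Each increment is a positive semidefinite kernel. The mixed entries stay zero, because the Gaussian preactivations of the two columns are then independent. Thus
$$\bar G_n=\operatorname{diag}\big(\Sigma_n,\ \Delta_n/(R^2h_{ij}h_{i'j'})\big).$$

Fix a text, positions $i,i'$, and $o=o'$. As a matrix in $(j,j')$, $\Delta_{n_0}$ has a single $1$ at $(i,i')$. Its recursion is
$$\Delta_{n+1}=\Delta_n+\beta_n^2\,\mathsf q_n^{\iota/2}\,b_n^*\big(\mathsf q_n^{-1/2}\Delta_n\mathsf q_n^{-1/2}\big)\,\mathsf q_n^{\iota/2},$$
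where $b_n^*(\Delta)$ is $\dot\kappa(r_n)\odot\Delta$ or $P\Delta P^\top$. This is the adjoint of (3), so
$$\Gamma_{n_0}(i,i')=\sum_{j,j'}\Gamma_N(j,j')\Delta_N(j,j').\tag{9}$$

We have $q_n\ge1$. For each of the two diagonal entries of $\bar G_n$, its largest absolute value over $t,t'$ grows by a factor at most $1+C\beta^2$ per block. Hence there is a constant $C_0\ge2$ such that
$$1\le q_n\le C_0^2/2,\qquad|\Delta_n|\le C_0^2h_{ij}h_{i'j'}/2.\tag{10}$$

Call a state $S$ *regular* if $w(S)\le R$ and, for all $t$,
$$\tfrac12\le|X(t)|\le C_0,\qquad|\delta(t)|\le C_0/R.$$
Under these norm bounds, $B^{\rm in}$ and $B^{\rm out}$ are bounded Lipschitz functions of $G(t,t)$. So $U(t)$ is a Lipschitz function of $S(t)$, and $w(U)\le Cw(S)$.

On Gram kernels obeying the same norm bounds, $\mathcal M_n$ is $C$-Lipschitz in $\|\cdot\|_\infty$. For attention this follows from (6). For an FFN it follows from Gaussian interpolation: the derivative of $\mathbb E\psi(Z)$ with respect to the covariance is $\frac12\mathbb E\nabla^2\psi(Z)$, which is bounded for our products of features.

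## B Uniform Propagation through Transformer Components

### B.1 Token-wise Layers

**Lemma 4.** *Let $S$ be regular and $y$ deterministic. Let $g,\gamma,A$ be independent standard Gaussian matrices, and let $0<\theta\le C\eta$. If $\Xi$ is either $S$ or the feature map $\Phi$ built from $A$, then, up to $\theta$ times a negligible term,*
$$\mathbb E\max_t\big[y+\eta\langle g,S\rangle+\theta\langle\gamma,\Xi\rangle\big]\le\mathbb E\max_t\big[y+\eta\langle g,S\rangle\big]+C\frac{\theta^2}\eta w(S).$$

*Proof.* **Lipschitz features.** Suppose that $|\Xi(t)-\Xi(t')|\le\lambda|S(t)-S(t')|$. By (G1), we may replace $\theta\langle\gamma,\Xi\rangle$ by $\theta\lambda\langle g',S\rangle$, with $g'$ independent. The two Gaussian terms then combine in law into $\sqrt{\eta^2+\theta^2\lambda^2}\,\langle g,S\rangle$. The expected maximum increases by at most $\theta^2\lambda^2w(S)/\eta$. This settles $\Xi=S$.

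**Clipping.** Write $\Phi=\Phi^\flat+\Phi^\sharp$, where $\Phi^\flat$ clips the entries of $A\dot u$ to $[-1,1]$. Given $A$, the first step applies to $\Phi^\flat$ with $\lambda=C\|A\|/\sqrt D$, and $\mathbb E\lambda^2\le C$.

Let $t^*$ maximize the full expression. The remaining cost is at most $\theta\,\mathbb E\langle\gamma,\Phi^\sharp(t^*)\rangle$. It therefore suffices to show that $\mathbb P(|\langle v,\dot u(t^*)\rangle|>1)$ is negligible for each row $v$ of $A$.

**Localization.** Fix such a row. Let $z$ be either column of $S$, let $\bar z=\max_t|z(t)|$, and let $g_0$ be the corresponding column of $g$. Delete this row's term from $\langle\gamma,\Phi\rangle$, and regard the resulting maximum as a function $f(g_0)$. This function is $\eta\bar z$-Lipschitz and does not involve $v$.

By (G2), outside a negligible event, $\max_t|v^\top S|$, $\max_t|\langle g_0,z\rangle|$ and the norm of the corresponding row of $\gamma$ are all at most $CR$. The deleted term is then uniformly at most $C\eta R^2/\sqrt d$. So $t^*$ nearly attains $f(g_0)$.

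Put $g_s=g_0\cos s+v\sin s$. Evaluating at $t^*$ gives
$$f(g_s)\ge f(g_0)+\eta\sin s\,\langle v,z(t^*)\rangle-C\eta\big(R^2/\sqrt d+s^2R\big).$$
Take $s=\pm R^{-2}$ and apply (G4) with deviation $\sqrt R$. By (5), outside a negligible event,
$$|\langle v,z(t^*)\rangle|\le C(\bar z\sqrt R+1/R).$$
Applying this to both columns yields
$$|\langle v,\dot u(t^*)\rangle|\le C|\langle v,\delta(t^*)\rangle|+CR^{-1}|\langle v,X(t^*)\rangle|\le CR^{-1/2}<1.\qquad\blacksquare$$

### B.2 Softmax

Put $\varsigma=\sigma R^5$, so that $\varsigma\le R^{-7}$.

**Lemma 5.** *Let $U,U'$ be deterministic, with column norms at most $C$ and widths at most $CR$. Outside a negligible event, $\max_t|e_n(U)(t)|\le\varsigma$. For $M\le N$ independent blocks and independent standard Gaussians $\gamma_m$,*
$$\mathbb E\max_t\sum_{m=1}^M\langle\gamma_m,e_m(U')(t)-e_m(U)(t)\rangle\le\varsigma\sqrt M\,w(U'-U)+\text{negligible}.$$

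*Proof.* It suffices to treat one head and one column. Let $\mathcal X$ contain the columns of $\pm U$ and $\pm U'$. If $U'\ne U$, include also those of $\pm(U'-U)/w(U'-U)$. The norms in $\mathcal X$ are at most $C$, and $w(\mathcal X)\le CR$.

**Logits.** The function $Q\mapsto w(Q\mathcal X)$ has mean at most $CR\sqrt d$ and is $C\sqrt d$-Lipschitz. Apply (G2) to it, and then apply (G3) and (G2) to $K$. Outside a negligible event,
$$\max_m\max_{y,z\in\mathcal X}|s_m(y,z)|\le\mu:=C\sigma R^3.\tag{11}$$
For independent standard Gaussian scalars $\gamma'_m$, stack the matrices $\gamma'_mQ_m$, and stack the matrices $K_m$. Then (G3) gives
$$\mathbb E\max_{y,z\in\mathcal X}\sum_m\gamma'_ms_m(y,z)\le C\sigma R^2\sqrt M.\tag{12}$$
By (6) and (8), $|e_m|\le CL(1+\max|s_m|)$ always. We may therefore discard the event on which (11) fails.

**Expansion.** Expand the exponentials and softmax denominators in $O_j$ and (8). This writes $e_m(U)(t)$ as a sum of monomials
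$$z_0\prod_{\nu=1}^rs_m(y_\nu,z_\nu),\qquad r\ge1,$$
whose vectors are columns of $U$. The coefficients depend on $t$, but not on $m$ or $U$. By (6), their total absolute value in degree $r$ is at most the coefficient of $z^r$ in $C(1+z)e^{2z}(2-e^z)^{-2}$, hence at most $C^{r+1}$. Summing over $r$ and using (11) proves the first claim.

By telescoping, the difference of a monomial at $U'$ and at $U$ is $w(U'-U)$ times a sum of $2r+1$ monomials with vectors in $\mathcal X$.

Consider the Gaussian field $\sum_m\langle\gamma_m,z_0\rangle\prod_\nu s_m(y_\nu,z_\nu)$, indexed by such vectors. Its increment variances are at most
$$2M\mu^{2r}|z_0-z_0'|^2+Cr\mu^{2r-2}\sum_{\nu,m}\big(s_m(y_\nu,z_\nu)-s_m(y'_\nu,z'_\nu)\big)^2.$$
By (G1) and (12), its expected maximum is at most $Cr^{3/2}\mu^rR\sqrt M$. Finally,
$$\sum_{r\ge1}C^{r+1}(2r+1)r^{3/2}\mu^rR\le C\sigma R^4.$$
This is at most $\varsigma$, even after summing over heads and columns. $\blacksquare$

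### B.3 Output Covariance of a Block

**Lemma 6.** *For a deterministic regular state, the block output $O=W_nF_nB^{\rm out}$ satisfies*
$$\mathbb E\max_{t,t'}\big|O(t)^\top O(t')-\mathcal M_n(G)(t,t')\big|\le R^7(d^{-1/2}+\sigma).$$

*Proof.* We first give a general bound. Let $\mathcal X$ have norms at most $C$ and width at most $R'$, where $R\le R'\le CR^2$, in dimension at most $4d$. Let $v_1,\dots,v_M$ be standard Gaussian vectors, with $d\le M\le4d$. Suppose that $|\psi(z)|+|\nabla\psi(z)|\le C(1+|z|^2)$ on $\mathbb R^4$. Writing $\psi_m=\psi(\langle v_m,z_1\rangle,\dots,\langle v_m,z_4\rangle)$, we claim that
$$\mathbb E\max_{z_1,\dots,z_4\in\mathcal X}\Big|\frac1M\sum_m\psi_m-\mathbb E\psi_1\Big|\le CR'^3/\sqrt d.\tag{13}$$

By symmetrization, it suffices to bound $M^{-1}\mathbb E\max|\sum_m\gamma_m\psi_m|$. Outside a negligible event, all $|\langle v_m,z\rangle|\le2R'$, and the matrix with rows $v_m$ has norm at most $C\sqrt d$. The vector $(\psi_m)_m$ then has norm and Lipschitz constant in $(z_1,\dots,z_4)$ at most $CR'^2\sqrt d$. Now (G1) gives (13).

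By Lemma 5, the terms containing $E_n$ contribute at most $C\varsigma$ plus a negligible amount. Since $\mathcal P$ and $B^{\rm out}$ are bounded, it remains to treat $W_n\Phi_n$.

Apply (13) to the rows of $A_n$. This compares $\Phi_n^\top\Phi_n$ with its mean. Outside a negligible event, $\Phi_n$ is bounded and $CR$-Lipschitz in $S$, so $w(\Phi_n)\le CR^2$ by (G1). Now apply (13) to the rows of $\sqrt dW_n$. This compares $(W_n\Phi_n)^\top W_n\Phi_n$ with $\Phi_n^\top\Phi_n$. The total error is at most $CR^6/\sqrt d+C\varsigma$. $\blacksquare$

## C Uniform Propagation through the Entire Model

Fix $S_{n_0}$ with $\|G_{n_0}-\bar G_{n_0}\|_\infty\le R^{-4}$. Let $\vartheta$ be the first $n$ at which
$$w(S_n)>R\quad\text{or}\quad\|G_n-\bar G_n\|_\infty>R^{-3}.$$
By (10), $S_n$ is regular for $n<\vartheta$. In this appendix we stop the process by replacing $\beta_n$ with $\beta_n\mathbf 1[n<\vartheta]$ in (7) and in the sums below. Put
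$$w_b=\max_{n_0\le n<b}\mathbb Ew(S_n).$$
Note that $w_b\ge c$.

### C.1 Test Sums

A *test sum* on $[a,b)$ is a field
$$Y(t_1,t_2,t_3)=\sqrt d\sum_{n\in[a,b)\cap\mathcal I}\beta_n\big\langle\Theta(S_n(t_1),S_n(t_2)),\,W_n\Xi_n(t_3)\big\rangle.$$
Here $\mathcal I$ is a deterministic set of blocks, and $\Xi_n$ is a fixed column of $\Phi_n$ or of $E_n$. The map $\Theta$ is deterministic, and is bounded by $1$ and $1$-Lipschitz on the values allowed to regular states. Let $\mathcal Y[a,b)$ be the supremum of $\mathbb E\max|Y|$ over test sums.

Test sums control the three quantities we need:
$$\mathbb Ew(S_b-S_a)\le C\mathcal Y[a,b),\tag{14}$$
$$\mathbb E\max_{t,t'}\Big|\sum_{n=a}^{b-1}S_n(t)^\top(S_{n+1}-S_n)(t')\Big|\le C\mathcal Y[a,b)/\sqrt d,\tag{15}$$
$$\mathbb E\big[w(U_b-U_a)\mathbf 1[b<\vartheta]\big]\le C\mathcal Y[a,b)+C(b-a)\beta^2w_b.\tag{16}$$

For (14) and (15), split the increments into FFN terms, terms $\mathcal P\Phi_n$, and terms $E_n$. Absorb the entries of $B^{\rm out}$ into $\Theta$. Because $\mathcal P$ does not depend on $n$, it can be moved outside the sum over blocks and bounded by $5\max_{t_3}$. For (14), also condition on the Gaussian $g$ in the definition of width, and put $g/|g|$ into $\Theta$.

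For (16), the identity $U=SB^{\rm in}$ gives, on $\{b<\vartheta\}$,
$$w(U_b-U_a)\le Cw(S_b-S_a)+Cw(S_a)\|G_b-G_a\|_\infty.$$
The linear part of $G_b-G_a$ is handled by (15) and $w(S_a)\le R\le\sqrt d$. The maximum of its quadratic part has conditional expectation at most $C\beta^2$ per block. This proves (16).

### C.2 Cancellation across Blocks

**Lemma 7.** *There are constants $c_0,C_*$ such that, if $M=b-a$ equals $1$ or satisfies $M\beta^2\log(2N)\le c_0$, then*
$$\mathcal Y[a,b)\le C_*\beta\sqrt M\,w_b.$$

*Proof.* We use induction on $M$. Number the blocks so that $a=0$, and put $\eta=\beta\sqrt M$. Then $\beta\le\eta\le\sqrt k$. Fix a test sum, and let $Y_n$ be its partial sum over blocks before $n$.

At a fixed triple, $\mathbb EY_M^2\le C\eta^2$. The negative of a test sum is also a test sum. It therefore suffices to bound $\mathbb E\max Y_M$, at the cost of a factor $2$ and an added $C\eta$.

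**The potential.** For $m\ge n$, let $\pi_n(m)$ be the largest number at most $n$ obtained by zeroing a final segment, possibly empty, of the binary digits of $m$. Thus $\pi_n(n)=n$ and $\pi_0(m)=0$.

For $\nu=1,2,3$, take independent standard Gaussians $g^\nu,\gamma_m^\nu,\tilde\gamma_m^\nu$. With a large constant $C_2$, define the forecast
$$Z_n^\nu=\mathbf 1[n<\vartheta]\;C_2\beta\sum_{m=n}^{M-1}\Big[\eta\langle\gamma^\nu_m,\mathcal PU_{\pi_n(m)}\rangle+\langle\tilde\gamma^\nu_m,e_m(U_{\pi_n(m)})\rangle\Big].$$
The potential is
$$\Psi_n=\mathbb E\max_{t_1,t_2,t_3}\Big[Y_n+\sum_\nu\big(\eta\langle g^\nu,S_n(t_\nu)\rangle+Z_n^\nu(t_\nu)\big)\Big].$$
Jensen's inequality gives $\mathbb E\max Y_M\le\Psi_M$. Lemma 5, with one family equal to zero, gives $\Psi_0\le C\eta w_b$.

Let $\Psi'_{n+1}$ be obtained from $\Psi_n$ by replacing $Y_n,S_n$ with $Y_{n+1},S_{n+1}$ and deleting the terms $m=n$ from the forecasts.

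**Step 1: applying a block.** We claim that
$$\Psi'_{n+1}\le\Psi_n+C\beta^2w_b/\eta.\tag{17}$$
Nothing changes when $n\ge\vartheta$. Otherwise, outside a negligible event,
$$|g^\nu|\le3\sqrt d,\qquad\|A_n\|\le3\sqrt D,\qquad\max_t|e_n(U_n)|\le1.$$

Condition on everything except $W_n$. The new terms form a centered Gaussian field. Write $\partial_\nu$ for the difference between values at $t_\nu$ and $t'_\nu$. The increment variances of this field are at most
$$C\beta^2\sum_\nu\Big(|\partial_\nu S_n|^2+|\partial_\nu\Phi_n|^2+\eta^2|\partial_\nu\mathcal PU_n|^2+|\partial_\nu e_n(U_n)|^2\Big).$$
The third term carries $\eta^2$ because $\mathcal P\Phi_n$ occurs only in the increment of $\eta\langle g^\nu,S_n\rangle$. It does not occur in the test sum.

By (G1), we may replace the field by
$$C_2\beta\sum_\nu\Big[\langle\hat g^\nu,S_n\rangle+\langle\hat\gamma^\nu,\Phi_n\rangle+\eta\langle\gamma_n^\nu,\mathcal PU_n\rangle+\langle\tilde\gamma_n^\nu,e_n(U_n)\rangle\Big](t_\nu),$$
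with fresh Gaussians $\hat g^\nu,\hat\gamma^\nu$. The last two terms restore the deleted forecasts. Six extra terms remain.

By convexity of the maximum, it suffices to add these six terms one at a time, each multiplied by $6$, and average the bounds. For a term at $t_\nu$, first maximize over the other two indices. Everything except that term and $\eta\langle g^\nu,S_n\rangle$ is then a function $y(t_\nu)$ independent of $g^\nu$ and $A_n$. Lemma 4 gives (17), with negligible terms absorbed since $w_b\ge c$.

**Step 2: updating the forecasts.** If $\vartheta=n+1$, the forecasts are dropped. By Jensen's inequality this cannot increase the potential.

Suppose that $n+1<\min(\vartheta,M)$, and let $2^v$ be the largest power of $2$ dividing $n+1$. The index $\pi_n(m)$ changes only for $m\in[n+1,n+1+2^v)$. For these $m$ it changes from $n+1-2^v$ to $n+1$.

The Gaussians and the matrices $Q,K$ of these blocks are independent of the past. By Lemma 5, up to a negligible term,
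$$\Psi_{n+1}-\Psi'_{n+1}\le C\beta2^{v/2}(\eta+\varsigma)\,\mathbb E\big[w(U_{n+1}-U_{n+1-2^v})\mathbf 1[n+1<\vartheta]\big].$$
Since $2^v<M$, the induction hypothesis and (16) bound this by
$$C(C_*+1)\beta^22^v(\eta+\varsigma)w_b.$$

**Step 3: summation.** Each value of $v$ occurs at most $M/2^v$ times. Summing both steps gives
$$\mathcal Y[a,b)\le C\eta w_b+C(C_*+1)\,\eta w_b\,(\eta^2+\eta\varsigma)\log(2N).$$
The second term is absent when $M=1$. Otherwise, $\eta^2\log(2N)\le c_0$ and $\eta\varsigma\log(2N)\le CR^{-6}$. Choosing $C_*$ large, and then $c_0$ small and $C_1$ large, closes the induction. $\blacksquare$

### C.3 The Process Is Never Stopped

**Proposition 8.** *Assume (5), $R\ge\Lambda^{C_1}w(S_{n_0})$ and $\varepsilon_0:=\|G_{n_0}-\bar G_{n_0}\|_\infty\le R^{-4}$. With probability at least $1-p/4$, every $S_n$ with $n_0\le n\le N$ is regular, and*
$$\|G_n-\bar G_n\|_\infty\le C\varepsilon_0+R^8(d^{-1/2}+\sigma).$$

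*Proof.* **Width.** Divide the blocks into intervals of length
$$M=\max\big(1,\lfloor c_0/(\beta^2\log2N)\rfloor\big),$$
the last possibly shorter. There are $O(\log N)$ intervals. On each of them, (14) and Lemma 7 give
$$w_{b+1}\le w_{a+1}+C\beta\sqrt M\,w_b.$$
Hence $w_{b+1}\le(1+C\beta\sqrt M)w_{a+1}$. For $M=1$ this is immediate, and otherwise it follows by rearranging, once $c_0$ is small. Since $\beta N/\sqrt M\le C\sqrt{\log N}$,
$$w_{N+1}\le e^{C\sqrt{\log N}}w(S_{n_0})\le pR/8.$$
By Markov's inequality, the probability of stopping with $w(S_\vartheta)>R$ is at most $p/8$.

**Moments.** Let $\mathcal B_n$ be the sum in (15) from $n_0$ to $n-1$, plus its transposed kernel. For $n\le\min(\vartheta,N)$,
$$G_n-\bar G_n=G_{n_0}-\bar G_{n_0}+\mathcal B_n+\sum_{m=n_0}^{n-1}\beta_m^2\big[\mathcal M_m(G_m)-\mathcal M_m(\bar G_m)+\mathcal E_m\big],$$
where $\mathcal E_m$ is the error in Lemma 6.

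The process $\|\mathcal B_n\|_\infty$ is a submartingale. By (15) and Lemma 7, its final mean is at most $CR\log N/\sqrt d$. Apply Doob's inequality to it, and Markov's inequality to $\sum_m\beta_m^2\|\mathcal E_m\|_\infty$.

Since $\mathcal M_m$ is Lipschitz and $\sum\beta_m^2\le k$, Gronwall's inequality gives the claimed bound up to time $\min(\vartheta,N)$, with probability at least $1-p/8$. By (5), that bound is smaller than $R^{-3}$. On the intersection of the two events, neither stopping condition occurs. $\blacksquare$

## D Proofs of Theorem 1 and Corollary 2

**Forward pass.** Although there are $V^L$ texts, $X_0$ takes at most $VL$ values. Gaussian and chi-square tail bounds give, with probability at least $1-p/4$,
$$w(X_0)\le C\Lambda,\qquad\max_{t,t'}|\langle X_0(t),X_0(t')\rangle-\Sigma_0(t,t')|\le C\Lambda/\sqrt d.$$
Apply Proposition 8 with $n_0=0$, $\delta\equiv0$ and $R=R_1:=C\Lambda^{C_1+1}$. Its hypotheses hold if the exponent in Theorem 1 is large enough. This proves part 1, and also gives $w(X_n)\le R_1$ for all $n$.

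**Backward pass.** Let $n_0$ be the given block. Condition on the embeddings and earlier blocks, on the event that the forward conclusions hold at $n_0$.

Choose $(\zeta_o)$ to be an independent, uniformly random orthonormal basis. Each $\zeta_o$ is distributed as a normalized Gaussian vector. By (G2) and a union bound, with probability at least $1-p/4$,
$$\max_{o,t}|\langle\zeta_o,X_{n_0}(t)\rangle|\le CR_1/\sqrt d.$$
Therefore $w(S_{n_0})\le CR_1$ and $\varepsilon_0\le R_1^9(d^{-1/2}+\sigma)$.

Apply Proposition 8 again, with $R=C\Lambda^{C_1}R_1$. Undoing the rescaling of the tangents gives, for all texts and indices,
$$\big|\langle J_{ji}\zeta_o,J_{j'i'}\zeta_o\rangle-\Delta_N(j,j')\big|\le R^{12}(d^{-1/2}+\sigma)\,h_{ij}h_{i'j'}.$$
Averaging over $o$ produces the normalized trace in (4). Multiply by $\Gamma_N(j,j')$, which has absolute value at most $1$, and sum using (6) and (9). This proves part 2. $\blacksquare$

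**Corollary 2.** The variance bound follows from (10).

For two distinct positions of a text, the $2\times2$ matrix $\Sigma_n$ dominates $\Sigma_0\succeq I/2$. Together with (10), this gives
$$|r_n|\le1-C_0^{-2}.\tag{18}$$
Part 1 transfers this bound to the model, with a smaller constant.

The increments in (3) are positive semidefinite, by the Schur product theorem in the FFN case. Thus $\Gamma_n(i,i)\ge1$. Equations (6), (9) and (10) give $\Gamma_n(i,i)\le Cm_i^2$. Average part 2 over $i$. $\blacksquare$

## E Proof of Theorem 3

Let $\epsilon>0$ be a small constant. Apart from the bound on embedding norms, each estimate below is a Gaussian or chi-square tail bound with a union bound over $N^{O(1)}$ indices. With large enough constants, they all hold together with probability at least $0.9$. Since $d\ge C\log V$ and $L\le V$, all input embeddings have squared norm within $\epsilon$ of $1$.

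**The text.** Put symbol $1$ at position $L$, and let $y$ be its normalized input embedding. For each head of each attention block, define
$$a=(d/H)^{-1/2}K^\top Qy.$$
Then $|a|\asymp\sqrt d$. Give each head its own position $j_a<L$ and its own set of $\lceil\sqrt V\rceil$ symbols other than $1$. At $j_a$, place the symbol $v$ from this set that maximizes $\langle a,\mathrm{tok}(v)\rangle$. Fill the unused positions with symbol $1$.

The maximum is at least $c\sqrt{\log V}$. The position embeddings and the inputs at all other positions are independent of this head's $K$. Hence
$$\langle a,X_0(j_a)\rangle\ge c\sqrt{\log V},\qquad|\langle a,X_0(j)\rangle|\le C\sqrt{\log N}\quad(j\ne j_a).\tag{19}$$

**Propagation.** Condition on the embeddings, all matrices $K$, and all vectors $Qy$. The text is now fixed. The matrices $W_n$ and $A_n$, and the restrictions of the matrices $Q$ to $y^\perp$, remain independent Gaussians.

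Given the past and $F_n$, the variable $\langle z,W_nF_n(j)\rangle$ is centered Gaussian with variance $|z|^2|F_n(j)|^2/d$. Also $|F_n(j)|\le C$ when $\|A_n\|\le3\sqrt D$. The exponential martingale inequality gives, for $z=y$ and for every $z=a$,
$$\max_{n,j}|\langle z,X_n(j)-X_0(j)\rangle|\le C|z|\sqrt{\log N/d}.$$
Apply the same inequality with $z=X_n(j)$, stopping if its norm exceeds a large constant. This gives
$$|X_n(j)|^2=1+\sum_{m<n}\beta_m^2|W_mF_m(j)|^2+O(\epsilon).\tag{20}$$
So all norms lie in $[1/2,C]$, and $\langle y,u_n(L)\rangle\ge c$. Moreover, (19) holds with $u_n$ in place of $X_0$, with different constants.

**Attention.** Let $u^\perp$ be the component of $u_n(L)$ orthogonal to $y$. The logits of the last token are
$$\sigma\langle y,u_n(L)\rangle\langle a,u_n(j)\rangle+\sigma(d/H)^{-1/2}\langle Qu^\perp,Ku_n(j)\rangle.$$
The second term is conditionally Gaussian with variance $O(\sigma^2)$, so it is uniformly $O(\sigma\sqrt{\log N})$. Position $j_a$ therefore leads by at least $c\sigma\sqrt{\log V}$. By the assumption on $\sigma$, it receives weight at least $1-\epsilon$.

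Each head thus applies $A_n^h$ to a vector of norm $1-O(\epsilon)$ that is independent of $A_n$ and $W_n$. It follows that $|W_nF_n(L)|^2=1+O(\epsilon)$ in attention blocks. In FFN blocks it equals $\kappa(1)+O(\epsilon)$.

By (18), formula (2) instead predicts an attention variance of at most $1-(1-1/L)C_0^{-2}$. Comparing with (20) gives
$$|X_N(t)|^2-\Sigma_N(t,t)\ge k_0/(2C_0^2)-O(\epsilon).$$
Choose $\epsilon$ small. $\blacksquare$

## F Discussion of Assumptions

- **Training.** All results concern initialization, with dropout switched off. They do not describe trained weights.
- **Architecture.** Normalization does not subtract the mean, position embeddings are absolute, and the number of heads is fixed.
- **Activation.** Part 1 of Theorem 1 also holds for every Lipschitz $\phi$, including ReLU. With $\delta\equiv0$, Lemmas 4 and 6 use only Lipschitz continuity, and $|\kappa'|\le\mathbb E\phi'(Z)^2$.
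- **Gradients.** Part 2 is uniform over texts for each given block. It averages over isotropic output gradients, and does not bound the operator norm of the Jacobian.
- **Constants.** The exponent $C$ is not optimized. The theorem determines how the required width scales, but does not certify a particular practical model size.
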